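# On the exact convergence rate of early lumping for the null control of a 1D linear parabolic PIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-energy null control $f$ of a boundary controlled 1D parabolic partial integro-differential equation (PIDE) with piecewise $C^1$ coefficients and a $C^1$ Volterra kernel. We determine how fast the minimum-energy null controls of $n^{\rm th}$-order ODE approximations converge to $f$ in $L^2(0,T)$. The error is governed by a number $c$, where $c^2$ is the rate at which the minimum energy decreases with the horizon $T$. For each nonzero initial state, $c\neq0$ outside a discrete set of horizons, and the following statements describe this case. For the finite-difference scheme of Chatterjee and Natarajan and a piecewise $C^1$ initial state, the error is asymptotic to an explicit multiple of $|c|n^{-2/3}$. For modal truncation it is asymptotic to an explicit multiple of $|c|n^{-1/2}$. When the integral term is absent, no convergent conforming Ritz–Galerkin method is asymptotically better than modal truncation. Finally, no linear time-invariant models of order $n$ achieve an error $o(n^{-1})$, while every exponent below $1$ is achieved along a sequence of orders.

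## I. Introduction

In early lumping, a distributed parameter system is replaced by an ordinary differential equation (ODE) of order $n$, and the control is designed for the ODE. To justify this one must show that the resulting controls converge as $n\to\infty$. To choose the approximation and its order, one also needs the rate of convergence. We determine this rate for the problem of steering a 1D parabolic equation to zero with the least input energy.

Null controllability of 1D parabolic equations goes back to the moment method of [3]. It was proved for irregular coefficients by flatness in [4], and for discontinuous coefficients by early lumping in [2]. For smooth coefficients, a Volterra term can be removed by backstepping [5]. In [1], Chatterjee and Natarajan proved that the solutions of a finite-difference scheme converge for a PIDE with discontinuous coefficients. They proposed using the scheme to establish null controllability of that PIDE.

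Mesh-independent bounds for exact null controls are known for the finite-difference heat equation, together with convergence of the controls [6], and for equations with potentials [7], [8]. For more general equations and schemes, such bounds are known when a small terminal error is allowed [9]–[11]. Convergence rates with respect to a terminal penalty are studied in [14]. None of these works gives the discretization error of the exact minimum-energy control. This control is hard to compute [12], and its adjoint state can lie outside every Sobolev space of negative order [13].

In this work we consider the PIDE (1)–(2) of [1], with diffusion coefficient $\theta$. Let

$$\ell=\int_0^1\theta^{-1/2}dx,\qquad J=\int_0^1\theta^{-3/2}dx,\qquad K=\Big(\frac{\Gamma(1/3)}{\pi}\Big)^{1/2}\Big(\frac{J^2}{288}\Big)^{1/6}.$$

We show that every initial state $u_0\in L^2(0,1)$ has a null control $f$ of least $L^2(0,T)$ norm, for every $T>0$. Its energy $V(T)=\|f\|^2$ satisfies $V'(T)=-c^2$, where $c$ is a nonzero bounded linear functional of $u_0$. For fixed $u_0\ne0$, $c$ vanishes only at isolated values of $T$. Let $f_n$ be the minimum-energy null control of an $n^{\rm th}$-order approximation. The main results are as follows.

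1. For the scheme of [1] and piecewise $C^1$ initial states, $n^{2/3}\|f_n-f\|\to K|c|$ (Theorem 4.4). Thus the exponent $2/3$ is exact even for the heat equation with $u_0=\sin\pi x$, where the scheme is of second order.
2. For modal truncation, $n^{1/2}\|f_n-f\|\to\sqrt2\,\ell|c|/\pi$ (Theorem 4.4). Without the integral term, this is a lower bound for every convergent conforming Ritz–Galerkin method (Theorem 5.1). In that setting, when $c\neq0$, finite differences outperform conforming finite elements of any degree and spectral Galerkin methods.
3. For arbitrary linear time-invariant models, $\liminf n\|f_n-f\|\ge\ell|c|/16$ (Theorem 5.2). The exponent is optimal: for each $\delta>0$, a corrected modal truncation has error $O(n^{-1+\delta})$ along a sequence of orders (Theorem 4.4).

The proofs avoid the adjoint state. We write the optimality conditions as a Fredholm equation in a space of entire functions, where lumping is a perturbation of size $O(1/n)$. The dominant error then comes from the phase of the characteristic polynomial of the ODE on the imaginary axis (Theorem 4.2).

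Several ingredients are classical. Lemma 2.2 is a form of the moment problem of [3], and the function $F$ in it is the symbol of the flatness parametrization in [2], [4]. The quotient $F(-s)/F(s)$ plays the role of the Blaschke product in the theory of exponential sums [15]. The proof of Theorem 5.1 uses positive convolution kernels as in [17], in the spirit of the comparison theorems for Müntz spaces [16].

Section II characterizes the null controls of the PIDE, and Section III analyzes the approximations. Section IV contains the convergence results and Section V the lower bounds. Section VI evaluates the constants in two examples.

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T)$, and $\hat g(s)=\int_0^Te^{-st}g(t)\,dt$. A function is in $PC^1[0,1]$ if it agrees with a $C^1[0,1]$ function on each interval of a finite partition of $[0,1]$. For entire functions, $q_1\equiv q_2\pmod F$ means that $(q_1-q_2)/F$ is entire. We always write $s=\kappa^2$ with $\operatorname{Re}\kappa\ge0$. The positive constants $C$ and $\epsilon$ are independent of $n$ and $s$, and $\mathcal E(s)$ denotes a bound of the form $Ce^{C\sqrt{|s|}}$. All three may change from line to line. Statements involving $n$ are made for $n\gg1$. Standard facts about entire functions can be found in [18].

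## II. The parabolic PIDE and its null controls

For $x\in[0,1]$ and $t\geq 0$ consider

$$u_t=\theta(x)u_{xx}+\sigma(x)u_x+\lambda(x)u+\int_0^x\varphi(x,\tilde x)u(\tilde x,t)\,d\tilde x,\tag{1}$$

$$\alpha_0u_x(0,t)+\beta_0u(0,t)=0,\qquad \alpha_1u_x(1,t)+\beta_1u(1,t)=g(t),\tag{2}$$

with initial state $u_0\in L^2(0,1)$ and input $g\in L^2(0,T)$. All data are real, $\theta,\sigma,\lambda\in PC^1[0,1]$, $\inf\theta>0$, $\varphi\in C^1([0,1]^2)$ and $(\alpha_i,\beta_i)\ne(0,0)$. Let $\mathcal I$ consist of $0$, $1$ and the partition points of the coefficients.

Let $\mathcal P$ denote the integro-differential expression on the right side of (1). We use the same symbol for its realization in $L^2(0,1)$, defined on the $H^2$ functions satisfying (2) with $g=0$. This operator generates an analytic semigroup $\mathbb S$ [1, Sec. II].

For $s\in\mathbb C$ define $\psi(\cdot,s)$ and $w(\cdot,s)$ by

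$$\mathcal P\psi=s\psi,\quad \psi(0)=\alpha_0,\ \psi_x(0)=-\beta_0;\qquad \mathcal Pw=sw-u_0,\quad w(0)=w_x(0)=0,\tag{3}$$

and let

$$F(s)=\alpha_1\psi_x(1,s)+\beta_1\psi(1,s),\qquad G(s)=\alpha_1w_x(1,s)+\beta_1w(1,s).\tag{4}$$

The problems (3) are equivalent to Volterra integral equations, so their solutions are unique and entire in $s$. Gronwall's lemma, applied to $\sup_{[0,x]}((1+|\kappa|)|\psi|+|\psi_x|)$ and likewise to $w$, gives $\|\psi\|_{C^1}\le\mathcal E(s)$ and $\|w\|_{C^1}\le\mathcal E(s)\|u_0\|_{L^2}$. The zeros of $F$ are the eigenvalues of $\mathcal P$, and at all other points

$$(s-\mathcal P)^{-1}u_0=w-\psi\,G/F.\tag{5}$$

List the zeros of $F$, with multiplicity, as $s_1,s_2,\dots$ in order of increasing modulus. Let $\nu+1$ be the number of nonzero terms among $\alpha_0,\alpha_1$. Put

$$a=\theta^{-1/2},\qquad \xi(x)=\int_0^xa,\qquad W(x)=\big(|\alpha_0|+|\beta_0|/|\kappa|\big)e^{\xi(x)\operatorname{Re}\kappa}.$$

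**Lemma 2.1.** *For $|\kappa|\ge1$, $x\notin\mathcal I$ and $0\le r\le3$,*

$$|\partial_x^r\psi|\le C|\kappa|^rW(x),\qquad |F(s)|\le C|\kappa|^\nu e^{\ell\operatorname{Re}\kappa}.\tag{6}$$

*There is a real $A\neq0$ such that, for $\operatorname{Re}\kappa\ge1$ and $x\notin\mathcal I$,*

$$\Big|\psi-\frac{\psi_x}{\kappa a}\Big|\le CW(x)\Big(e^{-\epsilon\operatorname{dist}(x,\mathcal I)\operatorname{Re}\kappa}+\frac1{\operatorname{Re}\kappa}\Big),\tag{7}$$

$$F(s)=A\kappa^\nu e^{\ell\kappa}\big(1+O(1/\operatorname{Re}\kappa)\big).\tag{8}$$

*Moreover,*

$$s_j=-(\pi j/\ell)^2(1+o(1))\qquad\text{as }j\to\infty.\tag{9}$$

*Proof.* Let $y_\pm=e^{-\kappa\xi}(\psi\pm\psi_x/(\kappa a))$ and $b=(a_x/a+a^2\sigma)/2$. Between consecutive points $x'<x''$ of $\mathcal I$,

$$y_+'=-b(y_+-y_-)-\varrho,\qquad y_-'=-2\kappa a\,y_-+b(y_+-y_-)+\varrho,$$

where $\varrho=\kappa^{-1}ae^{-\kappa\xi}(\lambda\psi+\int_0^x\varphi\psi)$. Since $\xi$ is increasing, $|\varrho(x)|\le C|\kappa|^{-1}\sup_{[0,x]}(|y_+|+|y_-|)$. At an interior point of $\mathcal I$, the continuity of $\psi$ and $\psi_x$ gives

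$$2y_\pm(x+)=(1\pm\chi)y_+(x-)+(1\mp\chi)y_-(x-),\qquad \chi=a(x-)/a(x+)>0.$$

As $\operatorname{Re}\kappa\ge0$, Gronwall's lemma gives $|y_\pm|\le CW(0)$. Together with (3), this proves (6).

Variation of constants in the equation for $y_-$ now gives

$$|y_-(x)|\le CW(0)\big(e^{-\epsilon(x-x')\operatorname{Re}\kappa}+1/\operatorname{Re}\kappa\big)\qquad\text{on }(x',x''),$$

which implies (7). Hence, up to errors $O(W(0)/\operatorname{Re}\kappa)$, we have $y_-(x''-)=0$ and $y_+(x''-)=\exp(-\int_{x'}^{x''}b)\,y_+(x'+)$. With the same error, $y_+(1-)$ is therefore a fixed positive multiple of $y_+(0+)=\alpha_0-\beta_0/(\kappa a(0+))$. Substituting in (4) gives (8).

By (6), the function $z\mapsto F(-z^2)$ has exponential type and is polynomially bounded on $\mathbb R$. By (8), its type along both imaginary half-axes is $\ell$. The Cartwright–Levinson theorem [18, Lecture 17] states that such a function has $2\ell r/\pi+o(r)$ zeros in $|z|\le r$. So $|s_j|\sim(\pi j/\ell)^2$. Since $\operatorname{Re}\sqrt{s_j}$ is bounded by (8), we get (9). ∎

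We use the usual notion of solution for boundary control systems [19, Ch. 10]. Fix a real $\gamma$ with $F(\gamma)\ne0$ and write $\mathcal D_s=\psi(\cdot,s)/F(s)$. The solution is $u=(\gamma-\mathcal P)\tilde u$, understood in the extrapolation space of $\mathcal P$, where

$$\tilde u(t)=\mathbb S_t(\gamma-\mathcal P)^{-1}u_0+\int_0^t\mathbb S_{t-\tau}\mathcal D_\gamma\, g(\tau)\,d\tau.$$

The input $g$ is a *null control* if $u(T)=0$, that is, if $\tilde u(T)=0$.

**Lemma 2.2.** *The functions $(s-\mathcal P)^{-1}\tilde u(T)$ and $(\hat g-G)/F$ have the same poles. The input $g$ is a null control if and only if $\hat g\equiv G\pmod F$.*

*Proof.* The function $\mathcal D_s-\mathcal D_\gamma$ lies in the domain of $\mathcal P$. Applying $s-\mathcal P$ and $\gamma-\mathcal P$ to it shows that $(s-\mathcal P)^{-1}\mathcal D_\gamma=(\gamma-\mathcal P)^{-1}\mathcal D_s$. Taking Laplace transforms and using (5), we get

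$$\int_0^Te^{-st}\tilde u\,dt+e^{-sT}(s-\mathcal P)^{-1}\tilde u(T)=(\gamma-\mathcal P)^{-1}\Big[w+\psi\,\frac{\hat g-G}{F}\Big].\tag{10}$$

Since $\psi(\cdot,s)\neq0$ for every $s$, this proves the first claim and the necessity in the second.

Conversely, suppose that $(s-\mathcal P)^{-1}\tilde u(T)$ is entire. By (5), its inner product with any fixed vector is a quotient of entire functions of order at most $1/2$, so it has order at most $1/2$. It is bounded on a right half-plane and tends to $0$ as $s\to+\infty$. By the Phragmén–Lindelöf and Liouville theorems it vanishes. So $\tilde u(T)=0$. ∎

## III. Semi-discrete approximations

An $n^{\rm th}$-order *model* is a real system

$$\dot v=A_nv+B_ng,\qquad v(0)=v^0_n\in\mathbb R^n.\tag{11}$$

**Definition 3.1.** A sequence of models, with $n$ in an infinite subset of $\mathbb N$, is *admissible* if there are real polynomials $F_n$ of degree $n$ and real entire functions $G_n$ with the following properties.

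- **(A1)** For all $T$ and $g$, we have $v(T)=0$ if and only if $\hat g\equiv G_n\pmod{F_n}$.
- **(A2)** $|F_n(s)-F(s)|+|G_n(s)-G(s)|\le\mathcal E(s)/n$ for all $s\in\mathbb C$.
- **(A3)** For some $\gamma\ge2$, all zeros of $F$ and $F_n$ lie in the sector $|\arg(\gamma-1-s)|\le\pi/8$.

The condition in (A1) prescribes the moments of $g$ against $n$ linearly independent functions $t^re^{-s't}$, where $F_n(s')=0$. So $(A_n,B_n)$ is controllable, and its null control $f_n$ of least norm is a combination of these functions.

### A. Finite differences

Let $h=1/(n+1)$ and $x_j=jh$. For a sequence $v_0,\dots,v_{n+1}$ put $p_j=(v_j-v_{j-1})/h$ and

$$(\mathcal P_hv)_j=\theta_j\frac{p_{j+1}-p_j}{h}+\sigma(x_j)p_j+\lambda(x_j)v_j+h\sum_{m=1}^j\varphi(x_j,x_m)v_m,\qquad1\le j\le n.\tag{12}$$

Here $\theta_j=\theta(x_j)$, except that $\theta_1=(1-r_0)\theta(x_1)$ and $\theta_n=(1-r_1)\theta(x_n)$, where $r_0=\alpha_0/(3\alpha_0-2h\beta_0)$ and $r_1=\alpha_1/(3\alpha_1+2h\beta_1)$. The scheme is

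$$\dot v_j=(\mathcal P_hv)_j,\quad v_j(0)=u_0(x_j)\quad(1\le j\le n),\qquad \alpha_0p_1+\beta_0v_0=0,\quad \alpha_1p_{n+1}+\beta_1v_{n+1}=g.\tag{13}$$

Eliminating $v_0$ and $v_{n+1}$ gives exactly the system $\dot v=P_nv+B_ng$ of [1, Sec. III]. For the first and last rows this follows from

$$\frac{3r_0-1}{1-r_0}=\frac{h\beta_0}{\alpha_0-h\beta_0},\qquad \frac{3r_1-1}{1-r_1}=\frac{-h\beta_1}{\alpha_1+h\beta_1},\qquad\frac{1-r_1}{\alpha_1+h\beta_1}=\frac2{3\alpha_1+2h\beta_1}.$$

The numbers $a_j=\theta_j^{-1/2}$ are bounded above and below and have bounded total variation, uniformly in $n$.

**Lemma 3.2.** *Suppose that $(\mathcal P_hv)_j-sv_j=g_j$ for $1\le j\le n$ and $v_0=0$. Then*

$$|v_{n+1}|+|p_{n+1}|\le\mathcal E(s)\Big(|p_1|+h\sum_j|g_j|\Big).\tag{14}$$

*For fixed $M$, if $|\kappa|\ge1$ and $h^2|\kappa|^3\le M$, then*

$$|\kappa v_{n+1}|+|p_{n+1}|\le C_Me^{\ell\operatorname{Re}\kappa}\Big(|p_1|+h\sum_je^{-\xi(x_j)\operatorname{Re}\kappa}|g_j|\Big).\tag{15}$$

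*Proof.* We have $v_j=v_{j-1}+hp_j$ and $p_{j+1}=p_j+hsa_j^2v_j+h\varrho_j$, where $|\varrho_j|\le C(|g_j|+|p_j|+\max_{m\le j}|v_m|)$. Thus $S_j=\max_{m\le j}((1+|\kappa|)|v_m|+|p_{m+1}|)$ satisfies

$$S_j\le\big(1+Ch(1+|\kappa|)\big)^2S_{j-1}+Ch|g_j|.$$

This gives (14).

For (15), note that $\varepsilon=h\kappa$ satisfies $|\varepsilon|\le(Mh)^{1/3}$. The vector $Z_j=(\kappa v_j,p_{j+1})^\top$ obeys

$$Z_j=\mathsf T_jZ_{j-1}+\begin{pmatrix}0\\h\varrho_j\end{pmatrix},\qquad\mathsf T_j=\begin{pmatrix}1&\varepsilon\\\varepsilon a_j^2&1+\varepsilon^2a_j^2\end{pmatrix}.$$

The eigenvalues of $\mathsf T_j$ are $e^{\pm\zeta_j}$, where $\zeta_j=2\operatorname{arsinh}(\varepsilon a_j/2)=\varepsilon a_j+O(\varepsilon^3)$. The eigenvectors $(1,(e^{\pm\zeta_j}-1)/\varepsilon)^\top$ are analytic in $(a_j,\varepsilon)$ and equal $(1,\pm a_j)^\top$ at $\varepsilon=0$. So the eigenvector matrix and its inverse are bounded and Lipschitz in $a_j$. Diagonalizing each factor gives

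$$\|\mathsf T_j\cdots\mathsf T_{m+1}\|\le C\exp\Big(C\sum_l|a_{l+1}-a_l|+\sum_{l=m+1}^j|\operatorname{Re}\zeta_l|\Big)\le C_Me^{(\xi(x_j)-\xi(x_m))\operatorname{Re}\kappa}.$$

Here we used $n|\varepsilon|^3\le M$ and the $O(h)$ accuracy of the Riemann sums of $a$. Since $|\varrho_j|\le C(|g_j|+\max_{m<j}|Z_m|)$, variation of constants and the discrete Gronwall lemma for $e^{-\xi(x_j)\operatorname{Re}\kappa}|Z_j|$ give (15). ∎

**Proposition 3.3.** *If $u_0\in PC^1[0,1]$, the models (13) are admissible. For each fixed $M$, uniformly for $s=i\omega$ with $2\gamma\le\omega\le Mh^{-4/3}$,*

$$\frac{F_n(s)}{F(s)}=\exp\Big(-\frac{Jh^2\kappa^3}{24}\Big)\big(1+O(h\sqrt\omega)\big).\tag{16}$$

*Proof.* Let $\psi_n$ solve $\mathcal P_hv=sv$ with $v_0=\alpha_0$ and $p_1=-\beta_0$. Let $w_n$ solve $(\mathcal P_hv)_j=sv_j-u_0(x_j)$ with $v_0=p_1=0$. Define $F_n$ and $G_n$ as the values of $\alpha_1p_{n+1}+\beta_1v_{n+1}$ for these two sequences.

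Since $\psi_{n,1}=\alpha_0-h\beta_0\ne0$, the polynomial $\psi_{n,j}$ has degree $j-1$ in $s$, and $F_n$ has degree $n$. As in (10), on the components $1,\dots,n$,

$$\hat v+e^{-sT}(s-P_n)^{-1}v(T)=w_n+\psi_n(\hat g-G_n)/F_n.$$

The function $(s-P_n)^{-1}v(T)$ is entire only if $v(T)=0$, so (A1) holds.

Add the partition points of $u_0$ to $\mathcal I$. Call the node $j$ *regular* if $[x_{j-1},x_{j+1}]$ does not meet $\mathcal I$. The number of irregular nodes is bounded. By (3), the second and third derivatives of $\psi$ and $w$ are bounded by $\mathcal E(s)$ off $\mathcal I$. So their samples satisfy the discrete equations with residuals at most $h\mathcal E(s)$ at regular nodes and $\mathcal E(s)$ at irregular nodes. Their difference quotients at the two ends are accurate to within $h\mathcal E(s)$. Now (14) gives (A2).

Let $v$ be an eigenvector of $P_n$ with eigenvalue $s$, normalized by $h\sum_{j=1}^n|v_j|^2/\theta_j=1$. Put $\mathsf p^2=h\sum_{j=1}^{n+1}|p_j|^2$. Summation by parts gives

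$$\sum_{j=1}^n(p_{j+1}-p_j)\bar v_j=p_{n+1}\bar v_{n+1}-p_1\bar v_0-\mathsf p^2.$$

Each boundary term vanishes if the corresponding $\alpha_i$ is zero. Otherwise it is at most $C\max_{1\le j\le n}|v_j|^2\le C(1+\mathsf p)$ in modulus. Multiplying (12) by $h\bar v_j/\theta_j$ and summing therefore gives $|s+\mathsf p^2|\le C(1+\mathsf p)$. Together with (9), this proves (A3).

We now prove (16), allowing constants to depend on $M$. Put $\eta=h^2|\kappa|^3$. Then $\eta\le C$, $h|\kappa|\le1$ and $\eta\le h|s|$. We compare $\psi_n$ with the samples of $Y\psi$, where

$$Y(x)=\exp\Big(-\frac{h^2\kappa^3}{24}\int_0^xa^3\Big).$$

The functions $Y$ and $1/Y$ are bounded, and $|Y'|+|Y''|\le C\eta$ off $\mathcal I$. Let $\delta^\pm$ and $\delta^2$ denote the one-sided first and centered second difference quotients.

Let $j$ be regular, and write $\approx$ for equality up to $O(h|s|W(x_j))$. By (3) and (6), the function $\psi_{xx}-sa^2\psi$ is $O(|\kappa|W)$ and its derivative is $O(|s|W)$. Hence, for $|y|\le1$,

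$$\psi_{xx}(x_j+hy)\approx\psi_{xx}(x_j)+sa_j^2\big(\psi(x_j+hy)-\psi(x_j)\big).$$

Integrate this against $(1-|y|)\,dy$ and expand $\psi$ to second order. The Taylor remainder contributes $O(h^3|\kappa|^5W)=O(\eta h|s|W)$. So at $x_j$,

$$\delta^2\psi\approx\psi_{xx}+\tfrac1{12}h^2sa^2\psi_{xx}\approx\psi_{xx}+\tfrac1{12}h^2\kappa^4a^4\psi.$$

Next, $\delta^2(Y\psi)=Y\delta^2\psi+\psi\,\delta^2Y+\delta^+Y\delta^+\psi+\delta^-Y\delta^-\psi$. It follows that

$$\delta^2(Y\psi)\approx Y\delta^2\psi+2Y'\psi_x\approx Y\psi_{xx}+\frac{h^2\kappa^4a^4}{12}\,Y\Big(\psi-\frac{\psi_x}{\kappa a}\Big).$$

Also $\delta^-(Y\psi)\approx Y\psi_x$. The Riemann sum in (12) for $Y\psi$ differs from $Y(x_j)\int_0^{x_j}\varphi\psi$ by $O((h|\kappa|+\eta)W)$. Thus the residual $g_j=((\mathcal P_h-s)Y\psi)_j$ satisfies

$$|g_j|\le Ch|s|W(x_j)+C\eta|\kappa|\,\Big|\psi-\frac{\psi_x}{\kappa a}\Big|(x_j).$$

At irregular nodes $\delta^2Y=O(\eta/h)=O(|s|)$, so $|g_j|\le C|s|W(x_j)$. Using (7) and $\operatorname{Re}\kappa=|\kappa|/\sqrt2$, we conclude that

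$$h\sum_je^{-\xi(x_j)\operatorname{Re}\kappa}|g_j|\le Ch|s|W(0).$$

The sequence $\psi_n-Y\psi$ has $v_0=0$ and $|p_1|\le Ch|s|W(0)$. At $x=1$ we have $\delta^-(Y\psi)=Y\psi_x+O(h|s|W(1))$. So (15) yields

$$|F_n-Y(1)F|\le Ch|s|\big(|\alpha_1|+|\beta_1|/|\kappa|\big)W(1)\le Ch|\kappa|^{\nu+1}e^{\ell\operatorname{Re}\kappa}.$$

By (8) and (A3), $|F(i\omega)|\ge\epsilon|\kappa|^\nu e^{\ell\operatorname{Re}\kappa}$ for $\omega\ge2\gamma$. Dividing by $F$ gives (16). ∎

### B. Modal truncation

Let $\mathcal N=\{n:|s_n|<|s_{n+1}|\}$. For $n\in\mathcal N$, let $\Pi_n$ be the spectral projection of $\mathcal P$ associated with $s_1,\dots,s_n$. The *modal truncation* is the ODE satisfied by $v=\Pi_nu$.

**Proposition 3.4.** *For every $u_0\in L^2(0,1)$ the modal truncations are admissible, with $G_n=G$ and $F_n=F/\prod_{j>n}(1-s/s_j)$. For $|s|\le\epsilon n^2$,*

$$\log(F_n/F)=-\delta_ns+O(|s|^2/n^3),\qquad \delta_n\in\mathbb R,\quad n\delta_n\to\ell^2/\pi^2.\tag{17}$$

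*For each integer $N\ge1$ there is also an admissible sequence of corrected models, independent of $T$ and with $A_n,B_n$ independent of $u_0$, such that for $|s|\le\epsilon n^2$,*

$$|\log(F_n/F)|\le Cn\,(|s|/n^2)^{N+1}.\tag{18}$$

*Proof.* By Hadamard's theorem, $F_n$ is a real polynomial of degree $n$. We have $\Pi_nu(T)=0$ exactly when $(s-\mathcal P)^{-1}\tilde u(T)$ has no pole at $s_1,\dots,s_n$. So Lemma 2.2 gives (A1). These $n$ independent conditions can be met for every initial state, so the range of $\Pi_n$ has dimension $n$.

By (9), $|F_n|\le\mathcal E(s)$ and

$$|F-F_n|\le|F_n|\Big(\sum_{j>n}\frac{|s|}{|s_j|}\Big)\prod_{j>n}\Big(1+\frac{|s|}{|s_j|}\Big)\le\frac{\mathcal E(s)}n.$$

Property (A3) and the expansion (17), with $\delta_n=-\sum_{j>n}1/s_j$, also follow from (9).

For the corrected models, let $m\in\mathcal N$. By (9), the real numbers $t_{m,r}=m^{2r-1}\sum_{j>m}(-s_j)^{-r}$ converge as $m\to\infty$ to

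$$\int_1^\infty\Big(\frac{\ell}{\pi y}\Big)^{2r}dy=\int z^{r-1}d\mu(z),\qquad r\ge1.$$

Here $\mu$ is the image of the finite measure $(\ell/\pi y)^2dy$ on $(1,\infty)$ under $z=(\ell/\pi y)^2$. Gauss quadrature for $\mu$ provides distinct nodes $z_1^*,\dots,z_N^*>0$ and weights $\mu_l>0$ that reproduce these moments for $r\le N$. Let $n_l=\lceil m\mu_l/z_l^*\rceil$. For large $m$ the equations

$$\sum_{l=1}^N\frac{n_l}{m}z_l^r=t_{m,r},\qquad r=1,\dots,N,$$

have a real solution with $z_l\to z_l^*$. This follows from the implicit function theorem, because the Jacobian is a rescaled Vandermonde matrix.

Let $n=m+\sum n_l$, so that $m\le n\le Cm$. Multiply the modal polynomial of order $m$ by $D(s)=\prod_l(1+z_ls/m^2)^{n_l}$ to obtain $F_n$, and let $G_n=G$. Property (A3) is clear. Property (A2) holds because $|D-1|\le(C|s|/m)(1+C|s|/m^2)^{Cm}\le\mathcal E(s)/m$. In the Taylor series of $\log(F_n/F)$, the terms of degree at most $N$ cancel, and the term of degree $r$ is at most $Cm(C|s|/m^2)^r$. This gives (18).

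Finally, take as the model the ODE $F_n(d/dt)y=g$. Choose its initial data so that the Laplace transform of $y$ is $(\hat g-G^\circ)/F_n$, where $G^\circ$ is the polynomial of degree less than $n$ congruent to $G$ modulo $F_n$. Then (A1) holds. ∎

## IV. Convergence results

Fix $T>0$ and an admissible sequence. Let $\Sigma$ be the open sector $|\arg(\gamma-s)|<\pi/4$, with $\partial\Sigma$ oriented upwards.

Since $F_n(\gamma)\to F(\gamma)\ne0$ and $|F_n|\le\mathcal E(s)$, Jensen's formula shows that $F_n$ has at most $C\sqrt r$ zeros within distance $r$ of $\gamma$. By (A3), each zero $s'$ satisfies $|s'-\gamma|\geq1$, and $|s-s'|\ge\epsilon|s'-\gamma|$ for $s\notin\Sigma$. For such $s$,

$$|F_n(\gamma)/F_n(s)|\le\prod_{s'}\big(1+C|s-\gamma|/|s'-\gamma|\big)\le\mathcal E(s).$$

With (A2), this gives

$$|1/F_n|+|1/F|+n\,|1/F_n-1/F|\le\mathcal E(s)\qquad\forall\,s\notin\Sigma.\tag{19}$$

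Let $X$ be the Banach space of entire functions with $\|q\|_X=\sup|q(s)|e^{-|s|^{2/3}}<\infty$. For $q\in X$ define

$$(\mathcal Mq)(s)=\frac1{2\pi i}\int_{\partial\Sigma}e^{zT}q(z)\,\frac{F(z)-F(-s)}{(z+s)F(z)}\,dz.\tag{20}$$

A subscript $n$ on this and later objects means that $F,G$ are replaced by $F_n,G_n$. Note that $\mathcal M_nq$ is a polynomial of degree less than $n$.

By Cauchy's estimate, the divided difference of $F$ in (20) is at most $\mathcal E(z)\mathcal E(s)$, and that of $F_n-F$ is at most $\mathcal E(z)\mathcal E(s)/n$. Since $e^{zT}$ decays exponentially on $\partial\Sigma$, (19) gives

$$|(\mathcal Mq)(s)|+n\,|(\mathcal M_nq-\mathcal Mq)(s)|\le\mathcal E(s)\|q\|_X.\tag{21}$$

So $\|\mathcal M_n-\mathcal M\|\le C/n$, and $\mathcal M$ is compact on $X$ by Montel's theorem.

Apply Cauchy's formula to the part of (20) containing $F(z)$ in the numerator, for $-s$ outside and inside $\Sigma$ respectively. This gives

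$$(\mathcal Mq)(s)=F(-s)H_q(s),\quad H_q(s)=-\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{zT}q(z)}{(z+s)F(z)}dz\qquad(-s\notin\overline\Sigma),\tag{22}$$

$$(\mathcal Mq)(-s)\equiv e^{sT}q(s)\pmod F.\tag{23}$$

For $|\omega|\ge2\gamma$ and $z\in\partial\Sigma$ we have $|z+i\omega|\ge|\omega|/3$. Hence

$$H_q(i\omega)=\frac{c_q}{i\omega}+O(\omega^{-2}),\qquad c_q=-\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{zT}q(z)}{F(z)}dz.\tag{24}$$

**Lemma 4.1.** *Let $Q=\mathcal Mq$ with $q\in X$, and put*

$$k(\tau)=\frac1{2\pi i}\int_{\partial\Sigma}e^{z\tau}\frac{Q(z)}{F(z)}dz\quad(\tau>0),\qquad f(t)=k(T-t).\tag{25}$$

*Then $k$ is analytic on $(0,\infty)$, $e^{-\gamma\tau}k\in L^2(0,\infty)$, the Laplace transform of $k$ is $Q/F$, and*

$$\hat f(s)=(\mathcal VQ)(s):=\frac{e^{-sT}Q(-s)-(\mathcal MQ)(s)}{F(-s)}.\tag{26}$$

*If $g\in L^2(0,T)$, $\tilde G\in X$ and $\hat g\equiv\tilde G\pmod F$, then for $x\ge0$,*

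$$\int_0^Tk(T-t+x)g(t)\,dt=\frac1{2\pi i}\int_{\partial\Sigma}e^{z(T+x)}\frac{Q\tilde G}{F}dz.\tag{27}$$

*The same holds with $F_n$ in place of $F$ and any polynomial $Q$ of degree less than $n$.*

*Proof.* Splitting (20) at $|z|=|s|/2$ gives $|Q(s)|\le C(1+|F(-s)|)/|s|$ for $|s|\geq1$. Now use (6), (8) and the inequality $|\operatorname{Im}\kappa|-\operatorname{Re}\kappa\le\max(0,-\operatorname{Re}s)/|\kappa|$ to get

$$|Q(s)/F(s)|\le C|s|^{-1}\exp\big(\ell\max(0,-\operatorname{Re}s)/\sqrt{|s|}\big)\qquad\forall\,s\notin\Sigma.\tag{28}$$

In the polynomial case (28) is obvious, with a constant depending on $n$. So $Q/F$ belongs to the Hardy space $H^2$ of the half-plane $\operatorname{Re}s>\gamma$. By (28), the contour in its inverse Laplace transform can be moved to $\partial\Sigma$. This proves the claims about $k$.

By (22) and (25), the Laplace transform of $k(T+\cdot)$ is $H_Q(-s)$. Therefore

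$$\int_0^Te^{-s\tau}k(\tau)\,d\tau=\frac{Q(s)}{F(s)}-e^{-sT}H_Q(-s)\qquad\forall\,s\notin\overline\Sigma.\tag{29}$$

By (22), this is equivalent to (26).

For $x>0$, Fubini's theorem gives (27) with $\hat g$ in place of $\tilde G$. The function $U=e^{zT}Q(\hat g-\tilde G)/F$ is entire of order at most $1$, and $e^{zx/2}U$ is bounded on $\partial\Sigma$. The opening of $\Sigma$ is $\pi/2$, so $e^{zx/2}U$ is bounded on $\Sigma$ by the Phragmén–Lindelöf theorem. Hence $\int_{\partial\Sigma}e^{zx}U\,dz=0$, which proves (27) for $x>0$. The case $x=0$ follows by continuity. ∎

The next theorem reduces the error of any admissible approximation to the phase

$$\vartheta_n(\omega)=\arg\big(F_n(i\omega)/F(i\omega)\big).$$

Fix $R\ge2\gamma$ such that $F$ has no zero on $|s|=R$.

**Theorem 4.2.** *For every $T>0$ and $u_0\in L^2(0,1)$, the PIDE (1)–(2) has a unique null control $f$ of least norm, and $f$ is analytic on $[0,T)$. There are a real number $c$ and a function $H(i\omega)=c/(i\omega)+O(\omega^{-2})$, independent of the approximation, such that every admissible sequence satisfies*

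$$\|f_n-f\|=\Delta_n+O(1/n),\qquad\Delta_n^2=\frac4\pi\int_R^\infty\sin^2\vartheta_n(\omega)\,|H(i\omega)|^2d\omega.\tag{30}$$

*Furthermore, for each $T'<T$,*

$$\sup_{[0,T']}|f_n-f|+\big|\,\|f_n\|^2-\|f\|^2\big|+|f_n(T)-(-1)^nc|=O(1/n).\tag{31}$$

*Proof.* An admissible sequence exists by Proposition 3.4. Let $m_0$ be the number of zeros of $F$, and hence of $F_n$, in $|s|<R$. Define

$$\Lambda q=\Big(\oint_{|s|=R}s^r\frac{q(s)}{F(s)}ds\Big)_{0\le r<m_0}.$$

For entire $q$, we have $\Lambda q=0$ exactly when $q/F$ has no pole in $|s|<R$. Consider the equation $\mathcal AQ=y$ in $X\times\mathbb C^{m_0}$, where

$$\mathcal AQ=(Q-\mathcal M^2Q,\ \Lambda\mathcal VQ),\qquad y=\big(\mathcal M(G\check F),\ \Lambda G\big),\qquad\check F(s)=F(-s).$$

By (A2) and (21), $\|\mathcal A_n-\mathcal A\|+\|y_n-y\|\le C/n$.

*Step 1: a solution of $\mathcal AQ=y$ gives the optimal control.* We have $Q=\mathcal Mq$ with $q=\mathcal MQ+G\check F$. Define $f$ by (25). By (26) and (23),

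$$e^{sT}F(-s)(\hat f-G)=Q(-s)-e^{sT}q(s)\equiv0\pmod F.\tag{32}$$

The common zeros of $F$ and $\check F$ lie in $\Sigma\cap(-\Sigma)\subset\{|s|<R\}$, and $\Lambda(\hat f-G)=0$. So $\hat f\equiv G\pmod F$, and $f$ is a null control.

If $g$ is the difference of two null controls, then the transforms of $g$ and $\bar g$ are both congruent to $0$. By (27), $\langle f,g\rangle=0$. So $f$ is the unique null control of least norm, and in particular it is real.

*Step 2: $\mathcal A$ has a bounded left inverse $\mathcal L$.* If $\mathcal AQ=0$, then Step 1 with $u_0=0$ gives $f=0$. By analyticity $k=0$, so $Q=0$. Since $\mathcal A$ is a compact perturbation of $Q\mapsto(Q,0)$, it is a Fredholm operator. Being injective, it is left invertible.

*Step 3: the discrete optimal controls solve the perturbed equation.* The function $k_n(\tau)=f_n(T-\tau)$ extends to an exponential polynomial with Laplace transform $Q_n/F_n$, where $\deg Q_n<n$. Put $q_n=\mathcal M_nQ_n+G_n\check F_n$. Since $\hat f_n\equiv G_n\pmod{F_n}$, the identity in (32) gives $Q_n(-s)\equiv e^{sT}q_n(s)\pmod{F_n}$. By (23) and a comparison of degrees, $Q_n=\mathcal M_nq_n$. Also $\Lambda_n(\hat f_n-G_n)=0$. So $\mathcal A_nQ_n=y_n$.

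It follows that $Q_n=\mathcal Ly_n+\mathcal L(\mathcal A-\mathcal A_n)Q_n$. Thus $Q_n$ is bounded in $X$, and $Q:=\mathcal Ly$ satisfies $\|Q_n-Q\|_X\le C/n$. In the limit $\mathcal AQ=y$, so Step 1 yields $f$. Let $H=H_q=Q/\check F$ and $c=c_q$. These are determined by $f$, so they do not depend on the approximation.

*Step 4: proof of (31).* We have $\|q_n-q\|_X\le C/n$. Let $H_n$ and $c_n$ be defined by (22) and (24) with $F_n,q_n$, and put $D_n=Q_n/F_n-Q/F$. From (19) and (21),

$$|D_n(s)|\le\frac{\mathcal E(s)}n\ \ (s\notin\Sigma),\qquad|H_n(i\omega)-H(i\omega)|\le\frac C{n|\omega|}\ \ (|\omega|\ge R),\qquad|c_n-c|\le\frac Cn.\tag{33}$$

By (25), $k_n-k=O(1/n)$ uniformly on compact subsets of $(0,\infty)$. The estimate for the energies follows from (27) with $x=0$, applied to $g=f$ and to $g=f_n$. Finally,

$$f_n(T)=k_n(0)=\lim_{\omega\to\infty}i\omega\,\frac{F_n(-i\omega)}{F_n(i\omega)}H_n(i\omega)=(-1)^nc_n.$$

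This proves (31) and shows that $c$ is real.

*Step 5: proof of (30).* For $\tau\in\mathbb R$ let

$$d_n(\tau)=\frac1{2\pi}\int_{|\omega|>R}e^{i\omega\tau}D_n(i\omega)\,d\omega,\qquad\tilde d_n(\tau)=\frac1{2\pi i}\int e^{s\tau}D_n(s)\,ds.$$

The first integral is an $L^2$ Fourier transform. The second runs upwards along the right half of $|s|=R$. By (28) and Cauchy's theorem, $d_n+\tilde d_n$ equals $k_n-k$ for $\tau>0$ and vanishes for $\tau<0$.

By (33), $|\tilde d_n(\tau)|\le C/(n(1+|\tau|))$ for $\tau\le T$. For $\tau\ge T$, rotate the two half-lines defining $d_n$ onto the rays $\pm iR+re^{\pm3\pi i/4}$, $r\geq0$, which lie outside $\Sigma$. Then (33) gives $|d_n(\tau)|\le C/(n\tau)$. So both $\|\tilde d_n\|_{L^2(0,T)}$ and $\|d_n\|_{L^2(\mathbb R\setminus(0,T))}$ are $O(1/n)$, and

$$\|f_n-f\|=\|d_n\|_{L^2(\mathbb R)}+O(1/n).$$

On the imaginary axis, $\check F/F=\bar F/F$ is unimodular and $\check F_n/F_n=e^{-2i\vartheta_n}\check F/F$. By (22) and (33),

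$$|D_n(i\omega)|=2|\sin\vartheta_n(\omega)|\,|H(i\omega)|+O\big(1/(n|\omega|)\big).$$

Plancherel's theorem now gives (30). ∎

We next identify $c$ and show that it rarely vanishes. Recall that $V(T)=\|f\|^2$. For complex $u_0$, define $f$ and $c$ by linearity.

**Proposition 4.3.** *The number $c$ is real-analytic in $T>0$, and $V'(T)=-c^2$. If $u_0\ne0$, the horizons with $c=0$ have no accumulation point in $(0,\infty)$. If $u_0$ is an eigenfunction of $\mathcal P$ with eigenvalue $s_*$, then*

$$|c|^2=|f(0)|^2-2(\operatorname{Re}s_*)\|f\|^2.\tag{34}$$

*For every $T$, the map $u_0\mapsto c$ is a nonzero bounded linear functional on $L^2(0,1)$.*

*Proof.* Near any $T_0>0$, both $\mathcal A$ and $y$ are analytic in $T$, and (21) holds uniformly. If $\mathcal L$ is a left inverse at $T_0$, then $(\mathcal L\mathcal A)^{-1}\mathcal L$ is an analytic left inverse near $T_0$. So $c$ is analytic and $c_n\to c$ locally uniformly in $T$. Since $G$ depends linearly and boundedly on $u_0$, so does $c$.

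Use the modal truncations, and let $\mathcal G=\int_0^Te^{-tA_n}B_nB_n^*e^{-tA_n^*}dt$. Then

$$f_n(t)=-B_n^*e^{-tA_n^*}\mathcal G^{-1}v_n^0,\qquad\|f_n\|^2=(v_n^0)^*\mathcal G^{-1}v_n^0.$$

Hence $\frac{d}{dT}\|f_n\|^2=-f_n(T)^2=-c_n^2$. Integrating in $T$ and letting $n\to\infty$ gives $V'=-c^2$.

Suppose that the zeros of $c$ accumulate in $(0,\infty)$. Then $V$ is constant. So the optimal control for any horizon $T$, extended by zero, is optimal for $2T$. Being analytic on $[0,2T)$, it vanishes. Thus $\mathbb S_Tu_0=0$ for all $T>0$, and $u_0=0$.

If $A_nv_n^0=s_*v_n^0$, the identity

$$e^{-TA_n}B_nB_n^*e^{-TA_n^*}-B_nB_n^*=-A_n\mathcal G-\mathcal GA_n^*$$

gives $|f_n(T)|^2-|f_n(0)|^2=-2(\operatorname{Re}s_*)\|f_n\|^2$. By (31), its limit is (34). By (9) there is an eigenvalue with $\operatorname{Re}s_*<0$, and its eigenfunction has $f\ne0$. So the functional is nonzero. ∎

We can now state the exact rates.

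**Theorem 4.4.** *Fix $T>0$.*

*(a) If $u_0\in PC^1[0,1]$, the finite-difference scheme (13) satisfies*

$$\lim_{n\to\infty}n^{2/3}\|f_n-f\|=K|c|=K\sqrt{-V'(T)}.$$

*If $c\ne0$, then $f_n$ does not converge uniformly on $[0,T]$.*

*(b) If $u_0\in L^2(0,1)$, the modal truncations satisfy*

$$\lim_{n\to\infty,\ n\in\mathcal N}n^{1/2}\|f_n-f\|=\frac{\sqrt2\,\ell}{\pi}|c|.$$

*(c) If $u_0\in L^2(0,1)$, the corrected models of Proposition 3.4 satisfy $\|f_n-f\|=O(n^{-1+1/(2N+2)})$.*

*Proof.* We use (30), together with $|H(i\omega)|\le C/\omega$ and $\omega|H(i\omega)|\to|c|$.

(a) Fix $M$. The range $\omega>Mh^{-4/3}$ contributes at most $Ch^{4/3}/M$ to $\Delta_n^2$, with $C$ independent of $M$. On the remaining range, (16) gives

$$\vartheta_n(\omega)=-\frac{Jh^2\omega^{3/2}}{24\sqrt2}+O(h\sqrt\omega)\pmod{2\pi}.$$

Dropping the last term changes $\Delta_n$ by at most $C_Mh\sqrt{\log(1/h)}=o(h^{2/3})$. Substitute $\omega=h^{-4/3}y$, apply dominated convergence, and then let $M\to\infty$. With $b=J/\sqrt{288}$, this gives

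$$h^{-4/3}\Delta_n^2\to\frac{2c^2}\pi\int_0^\infty\frac{1-\cos(by^{3/2})}{y^2}dy=\frac{4c^2b^{2/3}}{3\pi}\int_0^\infty\frac{1-\cos z}{z^{5/3}}dz.$$

The last integral equals $\frac34\Gamma(1/3)$, so the limit is $K^2c^2$. If $c\ne0$, then $f_n(T)$ has no limit by (31).

(b) The same argument with $\omega=ny$ and (17) gives

$$n\Delta_n^2\to\frac{4c^2}\pi\int_0^\infty\frac{\sin^2(\ell^2y/\pi^2)}{y^2}dy=\frac{2c^2\ell^2}{\pi^2}.$$

(c) Let $\Omega=n^{2-1/(N+1)}$. By (18), $|\sin\vartheta_n(\omega)|\le C(\omega/\Omega)^{N+1}$ for $\omega\le\Omega$. Hence $\Delta_n^2\le C/\Omega$. ∎

## V. Lower bounds

A minimum-energy control of a model (11), with a terminal constraint or a quadratic terminal penalty, has the form

$$g_n(t)=B_n^\top e^{(T-t)A_n^\top}\eta_n,\qquad\eta_n\in\mathbb R^n.\tag{35}$$

The results in this section hold for all functions of this form. They do not require admissibility, and they allow any discretization of the input and the initial state.

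First suppose that $\varphi=0$. Then $\mathcal P$ is self-adjoint in $L^2(0,1)$ with the weight $\theta^{-1}\exp(\int_0^x\sigma/\theta)$. A *convergent conforming Ritz–Galerkin method* consists of $n$-dimensional subspaces of the form domain of $\mathcal P$ such that the $H^1$ distance from each element of the form domain to the subspaces tends to zero. The matrix $A_n$ represents the restriction of the form to the subspace, relative to the weighted inner product. This covers spectral Galerkin methods and finite elements of any degree with the exact mass matrix.

**Theorem 5.1.** *Let $\varphi=0$, $T>0$ and $u_0\in L^2(0,1)$. For every convergent conforming Ritz–Galerkin method and all $B_n,\eta_n$ in (35),*

$$\liminf_{n\to\infty}n^{1/2}\|g_n-f\|\ge\frac{\sqrt2\,\ell}\pi|c|.$$

*Modal truncation attains equality.*

*Proof.* We may assume that $c\ne0$. Since $\psi/F=\mathcal D_\gamma+(\gamma-s)(s-\mathcal P)^{-1}\mathcal D_\gamma$ and $\mathcal P$ is self-adjoint, the zeros of $F$ are real and simple. So $\mathcal N$ contains all large $n$, and after relabeling finitely many zeros we have $s_1>s_2>\cdots$.

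The matrix $A_n$ is diagonalizable, with real eigenvalues $s_{n,1}\ge\dots\ge s_{n,n}$. By the min–max principle, $s_{n,j}\le s_j$, and $s_{n,j}\to s_j$ for each $j$. The function $g_n$ is a combination of the $e^{-s_{n,j}t}$. We will construct a test function orthogonal to all of these.

Let $f_n$ be the optimal control of the modal truncation, and let $e_n=f-f_n$, extended by zero outside $(0,T)$. Then $\hat e_n(s_j)=0$ for $j\le n$. So $e_n$ is orthogonal to $f_n$, and $\langle f,e_n\rangle=\|e_n\|^2$.

Since $F_n$ divides $F$, we may apply (27) with $g=f$ and $\tilde G=G$ to both $k$ and $k_n$. This gives

$$\int_0^Tf(t)\,(k-k_n)(T-t+x)\,dt=-\frac1{2\pi i}\int_{\partial\Sigma}e^{z(T+x)}G\,D_n\,dz.$$

By (33), the right side is Lipschitz in $x\in[0,T]$ with constant $C/n$. The part of the left side with $t<x$ is at most $C\sqrt x/n$ in modulus, because $k-k_n=O(1/n)$ on $[T,2T]$. The remaining part is $\langle f,e_n(\cdot-x)\rangle$. Therefore

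$$\langle f,e_n(\cdot-x)\rangle\ge\|e_n\|^2-C\sqrt x/n\qquad\forall\,x\in[0,T].\tag{36}$$

Now consider

$$m_n(s)=\prod_{j=1}^n\frac{\gamma-s_j}{\gamma-s_{n,j}}\cdot\frac{s-s_{n,j}}{s-s_j}.$$

The $j^{\rm th}$ factor is a positive multiple of the Laplace transform of a unit mass at $0$ plus the density $(s_j-s_{n,j})e^{s_jx}\ge0$. So $m_n$ is the Laplace transform of a positive measure $\mu_n$ on $[0,\infty)$. Since $m_n(\gamma)=1$, the measure $e^{-\gamma x}d\mu_n$ is a probability measure. Its mean is

$$-m_n'(\gamma)=\sum_{j=1}^n\Big(\frac1{\gamma-s_j}-\frac1{\gamma-s_{n,j}}\Big),$$

which tends to $0$ by (9) and dominated convergence. Hence $\mu_n([0,T])\to1$ and $\int_{[0,T]}\sqrt x\,d\mu_n\to0$.

Let $\chi_n=\mu_n*e_n$. On $(0,\infty)$ the density of $\mu_n$ is a combination of the $e^{s_jx}$ with $j\le n$. Since $\hat e_n(s_j)=0$, it follows that $\chi_n(t)=0$ for $t>T$. Thus $\hat\chi_n=m_n\hat e_n$, which is $\prod_j(s-s_{n,j})$ times an entire function. So $\langle g_n,\chi_n\rangle=0$.

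Finally, $\|\chi_n\|\le\mu_n([0,T])\|e_n\|$, and (36) gives

$$\langle f-g_n,\chi_n\rangle=\langle f,\chi_n\rangle\ge\mu_n([0,T])\|e_n\|^2-o(1/n).$$

By Theorem 4.4(b), $n^{1/2}\|e_n\|\to\sqrt2\,\ell|c|/\pi>0$. The Cauchy–Schwarz inequality now gives $\|f-g_n\|\ge\|e_n\|-o(n^{-1/2})$. ∎

We return to a general kernel $\varphi$.

**Theorem 5.2.** *Let $T>0$ and $u_0\in L^2(0,1)$. For arbitrary real $A_n,B_n,\eta_n$ of order $n$ in (35),*

$$\liminf_{n\to\infty}n\,\|g_n-f\|\ge\ell|c|/16.$$

*Proof.* We may assume that $c\ne0$. Let $\omega_j=2\pi j/T$. Let $\mathsf f_j$ and $\mathsf g_j$ be the integrals over $(0,T)$ of $f(T-\tau)\cos\omega_j\tau$ and $g_n(T-\tau)\cos\omega_j\tau$. By Bessel's inequality,

$$\|f-g_n\|^2\ge\frac2T\sum_{j\ge1}(\mathsf f_j-\mathsf g_j)^2.\tag{37}$$

Take real parts in (29) at $s=i\omega_j$. The term $H_Q(-i\omega)=k(T)/(i\omega)+O(\omega^{-2})$ has real part $O(\omega^{-2})$. Writing $Q/F=H\check F/F$ and using (8), we get

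$$\mathsf f_j=-\frac{c}{\omega_j}\sin\Theta(\omega_j)+O(\omega_j^{-3/2}),\qquad\Theta(\omega)=\ell\sqrt{2\omega}+\frac{\nu\pi}2.\tag{38}$$

If $i\omega_j$ is not an eigenvalue of $A_n$, then

$$\mathsf g_j=\operatorname{Re}\big[\eta_n^\top(i\omega_j-A_n)^{-1}(I-e^{TA_n})B_n\big]=\frac{\rho(\omega_j^2)}{|\det(i\omega_j-A_n)|^2}.$$

Here $\rho$ is a real polynomial of degree less than $n$, and $\rho(\omega^2)=0$ whenever $\det(i\omega-A_n)=0$. Let $Z$ be the set of positive zeros of $\rho(\omega^2)$, or of $\det(i\omega-A_n)$ if $\rho$ vanishes identically. Then $Z$ has at most $n$ points. On any interval avoiding $Z$, the $\mathsf g_j$ are all nonnegative or all nonpositive.

Let $I_m=\{\omega>0:m\pi\le\Theta(\omega)<(m+1)\pi\}$. As $m\to\infty$, we have $\omega\sim\pi^2m^2/(2\ell^2)$ on $I_m$. This interval contains $(1+o(1))\pi Tm/(2\ell^2)$ of the points $\omega_j$, and the mean of $\sin^2\Theta$ over them tends to $1/2$.

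Suppose that $I_{2l}\cup I_{2l+1}$ avoids $Z$. On one of these two intervals, the product of $\mathsf g_j$ and the main term in (38) is nonpositive. That interval contributes to (37) at least

$$(1-o(1))\,\frac{c^2\ell^2}{4\pi^3l^3},$$

where the $o(1)$ refers to $l\to\infty$ and is independent of the model. At most $n$ values of $l$ are excluded. Summing over the others gives $\liminf n^2\|f-g_n\|^2\ge c^2\ell^2/(8\pi^3)$. Since $8\pi^3<16^2$, the theorem follows. ∎

## VI. Examples

The numbers below are evaluations of the constants proved above, not simulation results.

**Example 1.** Consider $u_t=u_{xx}$ with $u(0,t)=0$, $u(1,t)=g(t)$ and $u_0=\sin\pi x$. Then $\ell=J=1$ and $K\approx0.359$. By (34), $|c|\ge\sqrt2\,\pi\|f\|>0$ for every $T$. For finite differences, Theorem 4.4 gives

$$\lim_{n\to\infty}n^{2/3}\frac{\|f_n-f\|}{\|f\|}=\frac{K|c|}{\|f\|}\ge1.59.$$

For every convergent conforming Galerkin method, Theorem 5.1 gives

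$$\liminf_{n\to\infty}n^{1/2}\frac{\|g_n-f\|}{\|f\|}\ge2.$$

**Example 2.** Consider the PIDE in [1, Sec. V], where $\theta=1+x$ on $[0,0.5)$, $\theta=2$ on $[0.5,1]$ and $\varphi=1$. Then $\ell\approx0.803$ and $J\approx0.544$. Let $u_0\in PC^1[0,1]$ be nonzero, and let $T$ lie outside the discrete set in Proposition 4.3. To three digits, the error of the scheme in [1] is asymptotic to $0.293\,|c|\,n^{-2/3}$, and that of modal truncation to $0.361\,|c|\,n^{-1/2}$. The lower-order coefficients, the kernel and the boundary conditions affect these asymptotics only through $c$.
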